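# How Many Errors Can Be Recovered in a Semiparametric Transformation Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $\Lambda_{\theta_o}(Y)=m(X)+\varepsilon$, we ask for the largest $N\le n$ such that $n$ observations can be turned into $N$ variables whose joint law approaches, in total variation, that of $N$ centred true errors. The regression function has Hölder smoothness $\alpha$ on $[0,1]^d$. The error density is positive, has exponentially bounded tails, and its logarithm has smoothness $\beta>1$. The design density is bounded above and below, and is known if $\alpha\le d/4$. Put $a=\alpha/(2\alpha+d)$ and $\gamma=\min\{2a\beta,\,8\alpha/(4\alpha+d)\}$. For a known transformation there are three regimes. If $\gamma>1$ and $a>5/(8\beta+4)$, then $N=n$. If $\gamma>1$ and $a<5/(8\beta+4)$, then $n-N=n^{\lambda+o(1)}$, where $\lambda=1-2a+(1-4a)/(\beta-2)$. If $\gamma\le1$, then $N=n^{\gamma+o(1)}$. For an unknown transformation that satisfies regularity and identification conditions, the same counts hold with contiguity in place of total variation.

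## 1 Introduction

Suppose that $(X_1,Y_1),\ldots,(X_n,Y_n)$ is an i.i.d. sample from the model
$$\Lambda_{\theta_o}(Y)=m(X)+\varepsilon. \tag{1.1}$$
Here $X$ takes values in $[0,1]^d$, the function $m$ is unknown, and $\{\Lambda_\theta:\theta\in\Theta\}$ is a parametric family of increasing bijections from an interval onto $\mathbb R$. The error $\varepsilon$ is independent of $X$, with mean zero and unknown density $f$.

Inference about $f$ usually treats residuals as if they were the errors, and this substitution has been justified one statistic at a time. Our aim is to treat all statistics at once. We say that $N$ errors can be *recovered* if some randomized function of the data has asymptotically the same law, in total variation, as
$$\varepsilon^\circ=(\varepsilon_1-\bar\varepsilon,\ldots,\varepsilon_N-\bar\varepsilon),\qquad \bar\varepsilon=N^{-1}\sum_{i\le N}\varepsilon_i .$$
The centring reflects the unknown intercept in $m$. Every estimator, test or confidence band based on $\varepsilon^\circ$ then has a feasible version with the same limit law and, for bounded losses, the same asymptotic risk. We determine how large $N$ can be.

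Transformations of the response go back to Box and Cox (1964), who sought a scale on which the errors are normal and homoscedastic. Linton, Sperlich and Van Keilegom (2008) estimated $\theta_o$ at the root-$n$ rate when $m$ is nonparametric. Our starting point is Samb, Heuchenne and Van Keilegom (2011). For $d=1$, and with at least four derivatives of $m$ and $f$, they showed that a kernel estimator of $f$ computed from residuals has the same pointwise limit as the one computed from the errors. They also suggested using it to test hypotheses such as normality.

Without a transformation, the closest work is Efromovich (2005). He proved Pinsker's conjecture that a residual-based density estimator can match the mean integrated squared error of an oracle who sees the errors. His setting has $d=1$, a differentiable $m$ and a twice differentiable $f$. The empirical distribution of residuals was studied by Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010). For the error variance, the threshold $\alpha=d/4$ and the rate $n^{-4\alpha/(4\alpha+d)}$ appear in Robins et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026). The last paper also shows that this rate fails under unknown rough designs when $1<\alpha<d/4$. Each of these results concerns a particular target and loss.

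Our criterion is the deficiency of Le Cam (1964). Known approximations of regression experiments in this sense take the error law to be known (Brown and Low, 1996; Grama and Nussbaum, 2002) or normal with unknown variance (Carter, 2007). Here the error law is the parameter of interest and $m$ is a nuisance.

The answer differs from the usual count of degrees of freedom. Fitting $m$ takes about $n^{d/(2\alpha+d)}$ parameters. Yet, under the assumptions of Section 2.3 and for known $\theta_o$, no observation is lost when
$$\frac\alpha d>\max\Big\{\frac14,\ \frac1{2\beta-2},\ \frac5{8\beta-6}\Big\}. \tag{1.2}$$
When the inequality is reversed, the number lost exceeds $n^{d/(2\alpha+d)}$ by a power of $n$. We find the exponent of the number lost, or of the number recovered when most are lost. For unknown $\theta_o$ we obtain the same counts in the sense of contiguity, under an identification condition.

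Section 2 gives the construction and the assumptions. The results are stated in Section 3 and illustrated in Section 4. Section 5 concludes, and Section 6 contains the proofs.

## 2 Definitions and assumptions

### 2.1 Construction of the recovered errors

Suppose for now that $\theta_o$ is known, and write $Z_i=\Lambda_{\theta_o}(Y_i)$. For a small constant $\kappa>0$, put
$$a=\frac{\alpha}{2\alpha+d},\quad \delta=n^{-a+\kappa},\quad k=\lfloor n^{1-\kappa}\rfloor,\quad M=\lceil\log^2n\rceil,\quad J=\lceil\beta\rceil-1 .$$
There are two obstacles. We cannot afford to discard the observations used to fit $m$. Also, the residuals have a blurred version of $f$ as their density. Steps 1 and 2 deal with the first obstacle and Step 3 with the second.

**Step 1: noisy records.** Split the sample into two halves. For each of the first $k$ observations of either half, draw conditionally independent variables $U_{ij}\in\{-2M^j,2M^j\}$, $1\le j\le J$, with conditional means $[Z_i]^j$. Here $[z]$ is the point of $[-M,M]$ nearest to $z$. Each of the two values has probability at least $1/4$. Call $W_i=(X_i,U_{i1},\ldots,U_{iJ})$ a *record*. This is the randomized response device of Warner (1965).

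**Step 2: residuals.** From the records of one half, compute an estimator $\widehat m$. Form the residuals $Z_i-\widehat m(X_i)$ of *all* observations in the other half, and put them in random order. Repeat with the halves interchanged.

With $\widehat m$ held fixed, let $D=(m-\widehat m)(X)$ and $\mu=\mathbb ED$. The residual $R=\varepsilon+D$ has density $g(t)=\mathbb Ef(t-D)$. Define numbers $b_j$ by
$$\Psi(z)=\mathbb Ee^{z(D-\mu)},\qquad \sum_{j\ge0}b_jz^j=1/\Psi(-z). \tag{2.1}$$
Then $b_0=1$ and $b_1=0$. If $|D|\le\delta$, then $|b_j|\le C_1\delta^j$ for $j\le J$, where $C_1$ depends only on $J$. The records that give $\widehat m$ also give estimators $\widehat b_j\in[-C_1\delta^j,C_1\delta^j]$. These estimators and $\widehat m$ are specified in Lemma 6.2.

**Step 3: removing the blur.** This step is omitted if $\beta\le2$. Choose an integer $T$ with $n^\kappa\le T\le n^{-\kappa}/\delta$, and divide $[-M,M]$ into bins $I$ of length $1/T$. On each bin, let $K(t,u)$ be the reproducing kernel of the polynomials of degree at most $J$ in $L^2(I,T\,du)$. Thus $|\partial_t^jK|\le CT^j$. For $n'$ residuals, set
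$$\eta=C_0\delta^2T^2,\qquad r=\lceil n^\kappa(1+n'\eta)\rceil .$$
Call a bin *active* if it contains at least $n^\kappa$ of the first $r$ residuals. The next $r$ residuals form a reserve, and the rest are candidates.

A candidate $t$ in an active bin is inspected with probability $2\eta$. All uninspected candidates are accepted. An inspection takes $J+1$ unused reserve points $S_0,\ldots,S_J$ from the bin of $t$ and computes
$$\Xi(t)=\Big\{\sum_{j=2}^J\widehat b_j\,\partial_t^jK(t,S_0)\Big\}\sum_{l=0}^J\prod_{i=1}^l\{1-K(t,S_i)\}. \tag{2.2}$$
The constant $C_0$ is chosen so that $|\Xi|\le\eta$. The inspected candidate is accepted with probability $\frac12+(1-\eta)\Xi(t)/(2\eta)$. We keep the first $n'-3r$ accepted candidates. If the reserve or the candidates run out, the output is arbitrary. Building a coin with a required unknown bias out of further draws is the idea of a Bernoulli factory (Keane and O'Brien, 1994).

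**Step 4: merging.** Let $\widehat m_1,\widehat m_2$ be the estimators used for the residuals of halves 1 and 2. Compute the average of $\widehat m_2-\widehat m_1$ over $\lfloor k/3\rfloor$ recorded design points that were used for neither estimator. Add it to the variables from half 2, and merge the halves. If all $n$ variables are required, restore the $6r$ missing ones by the shuffling method of Axelrod et al. (2022), described in Lemma 6.5. Finally, keep $N$ variables and subtract their mean. To simplify the notation, we take $n$ even.

### 2.2 Notations

The norm $\|\cdot\|_s$ is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$, and of the Hölder constants of the highest ones, with exponent $s-\lceil s\rceil+1$. We write $f_\mu=f(\cdot-\mu)$, and $\varphi$ for the standard normal density. The symbols $\mathrm{TV}\in[0,1]$, $H$, $\mathrm{KL}$ and $\mathsf I$ denote total variation, Hellinger distance, Kullback–Leibler divergence and mutual information.

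The positive constants $c$ and $C$ may change from line to line. The notation $\widetilde O$ hides a fixed power of $\log n$. All bounds are uniform over the parameters.

For known $\theta_o$, define
$$\Delta(n,N)=\inf_O\ \sup_{m,f,f_X}\ \mathrm{TV}\big(\text{law of }O,\ \text{law of }\varepsilon^\circ\big),$$
where $O$ ranges over randomized functions of the data with values in $\mathbb R^N$. This quantity is nondecreasing in $N$. Let $N_n^*$ be the largest $N\le n$ with $\Delta(n,N)\le1/2$.

### 2.3 Technical assumptions

The constants $\alpha>0$, $\beta>1$ and $L\ge3$ are fixed and known.

**(A1)** The density of $X$ satisfies $1/L\le f_X\le L$ on $[0,1]^d$. If $\alpha>d/4$, it is otherwise arbitrary and unknown. If $\alpha\le d/4$, it is fixed and known.

**(A2)** $\|m\|_\alpha\le L$.

**(A3)** The density $f=e^{-V}$ has mean zero, $V(t)\ge|t|/L-L$, and $\|V\|_{\beta,[-x,x]}\le Lx^L$ for all $x\ge1$.

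Two more assumptions are used only when $\theta_o$ is unknown. Dots denote derivatives in $\theta$, primes denote derivatives in $y$, and $L'$ is a fixed constant.

**(A4)** $\Theta$ is a compact rectangle in $\mathbb R^p$. Each $\Lambda_\theta$ is an increasing $C^1$ diffeomorphism from a fixed interval onto $\mathbb R$. Both $\Lambda_\theta(y)$ and $\Lambda'_\theta(y)$ are $p$ times continuously differentiable in $\theta$, and
$$\|\dot\Lambda_\theta\|+\|\dot\Lambda'_\theta\|/\Lambda'_\theta\le L'(1+|\Lambda_\theta|)^{L'}.$$

**(A5)** (i) For every $\theta$ and every partial derivative $\partial$ in $\theta$ of order $0,\ldots,p$,
$$\mathbb E[(\partial\Lambda_\theta(Y))^4\mid X]\le L',\qquad \big\|\mathbb E[\partial\Lambda_\theta(Y)\mid X=\cdot\,]\big\|_\alpha\le L'.$$
(ii) There are finitely many given cubes $\mathcal X_l\subset[0,1]^d$ such that the functions $v_l(\theta)=\mathbb E[\mathrm{Var}(\Lambda_\theta(Y)\mid X)\mid X\in\mathcal X_l]$ satisfy
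$$\max_{l,l'}|v_l(\theta)-v_{l'}(\theta)|\ge\|\theta-\theta_o\|/L'\quad\text{for all }\theta\in\Theta .$$

For suitable $L$, (A3) covers centred normal and logistic laws and finite normal mixtures. Assumption (A5)(ii) says that a wrong transformation creates heteroscedasticity.

Our lower bounds are local. A *normal neighbourhood* is the set of pairs $(m,f)$ satisfying (A2), (A3) and
$$\|m-m_o\|_\alpha\le c,\qquad \|\log(f/\varphi)\|_{\beta,[-x,x]}\le cx^2\quad(x\ge1),$$
for some $c>0$ and some $m_o$ with $\|m_o\|_\alpha<L$. In such a neighbourhood $\theta_o$ is fixed, and $f_X$ is uniform if $\alpha>d/4$.

## 3 Asymptotic results

Define
$$\gamma=\min\Big\{2a\beta,\ \frac{8\alpha}{4\alpha+d}\Big\},\qquad \lambda=1-2a+\frac{1-4a}{\beta-2}\quad(\beta>2).$$

**Theorem 3.1.** *Assume (A1)–(A3), and let $\theta_o$ be known.*

*(i) If $\gamma>1$ and $a>5/(8\beta+4)$, then $\Delta(n,n)\to0$. Hence $N^*_n=n$ for large $n$.*

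*(ii) If $\gamma>1$ and $a<5/(8\beta+4)$, then $2<\beta<13/4$ and $\lambda<1$. Moreover,*
$$\Delta(n,n-\lceil n^\tau\rceil)\to\begin{cases}0,&\lambda<\tau<1,\\ 1,&0<\tau<\lambda.\end{cases}$$
*Hence $N_n^*=n-n^{\lambda+o(1)}$.*

*(iii) If $\gamma\le1$, then*
$$\Delta(n,\lceil n^\tau\rceil)\to\begin{cases}0,&0<\tau<\gamma,\\ 1,&\gamma<\tau\le1.\end{cases}$$
*Hence $N_n^*=n^{\gamma+o(1)}$.*

*The limits equal to one remain valid when the parameters are restricted to any normal neighbourhood.*

The condition in (i) is (1.2). In case (ii), a fraction $1-o(1)$ of the errors can be recovered. Nevertheless, every attempt to produce all $n$ of them can be exposed, for some parameter values, with probability tending to one. In that case $\lambda>1-1/(4\beta+2)$, so the exponent of the loss does not decrease to zero as one approaches case (i).

The next result allows the transformation to be unknown. It compares the output with the uncentred errors.

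**Theorem 3.2.** *Assume (A1)–(A5), and let $\theta_o$ be unknown. Let $N$ be any of the sequences for which Theorem 3.1 gives the limit zero. Then there is a randomized function $(\varepsilon_1^*,\ldots,\varepsilon_N^*)$ of the data with the following properties along every sequence of parameter values.*

*(a) If $\mathbb P\{(\varepsilon_1,\ldots,\varepsilon_N)\in E_n\}\to0$, then $\mathbb P\{(\varepsilon^*_1,\ldots,\varepsilon^*_N)\in E_n\}\to0$.*

*(b) If $N'=o(N)$, the total variation distance between the law of $(\varepsilon_1^*,\ldots,\varepsilon^*_{N'})$ and $f^{\otimes N'}$ tends to zero.*

*Conversely, let $N$ be any of the sequences for which Theorem 3.1 gives the limit one. If the parameter set contains a normal neighbourhood, then no randomized function of the data satisfies (a).*

Suppose that $\alpha/d>\max\{1/4,\,1/(2\beta-2)\}$, so that $N/n\to1$ is allowed. By (a), every rate of convergence in probability obtained with $N$ true errors is also obtained in model (1.1), for any target and any loss. The same holds for the validity of confidence sets whose coverage tends to one, and of tests of normality whose two error probabilities tend to zero. By (b), limit laws and fixed significance levels carry over for any sample size $o(n)$.

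## 4 Examples

The table gives $N_n^*$ for a Lipschitz regression function ($\alpha=1$), with the $o(1)$ terms in the exponents omitted.

| Dimension | Error smoothness | $N_n^*$ |
|---|---|---|
| $d=1$ | $\beta\le3/2$ | $n^{2\beta/3}$ |
| | $\beta>3/2$ | exactly $n$ |
| $d=2$ | $\beta\le2$ | $n^{\beta/2}$ |
| | $\beta>2$ | exactly $n$ |
| $d=3$ | $\beta\le5/2$ | $n^{2\beta/5}$ |
| | $5/2<\beta<21/8$ | $n-n^{3/5+1/(5\beta-10)}$ |
| | $\beta>21/8$ | exactly $n$ |
| $d\ge4$, known design | $\beta>1$ | $n^{\min\{2\beta/(d+2),\,8/(d+4)\}}$ |

Both parts of Theorem 3.2 apply to the family $\Lambda_\theta(y)=\sinh(\operatorname{arsinh}y+\theta)$, $|\theta|\le1$, of Jones and Pewsey (2009). With $u=\theta-\theta_o$ and $Z=m(X)+\varepsilon$,
$$\Lambda_\theta(Y)=Z\cosh u+\sqrt{1+Z^2}\,\sinh u .$$
Assumptions (A4) and (A5)(i) follow by differentiation. Let $c_l$ and $w_l$ be the averages over $\mathcal X_l$ of $\mathrm{Cov}(Z,\sqrt{1+Z^2}\mid X)$ and $\mathrm{Var}(\sqrt{1+Z^2}\mid X)$. Then
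$$v_1(\theta)-v_2(\theta)=\sinh u\,\{2(c_1-c_2)\cosh u+(w_1-w_2)\sinh u\}.$$
Take $f=\varphi$, and let $m_o$ equal a small positive constant on $\mathcal X_1$ and its negative on a disjoint cube $\mathcal X_2$. Then $w_1=w_2$ and $c_1=-c_2>0$. By continuity, (A5)(ii) holds on a normal neighbourhood for large $L'$.

## 5 Conclusions

Under (A1)–(A3), the cost of not knowing $m$ is either no observations, or $n^{\lambda+o(1)}$ observations, or all but $n^{\gamma+o(1)}$ of them. Under (A4) and (A5), an unknown transformation does not change these counts in the sense of contiguity.

Some cases remain open. We have not settled the boundary $a=5/(8\beta+4)$ with $\gamma>1$, and for $\gamma=1$ we have found only the exponent. For $\alpha\le d/4$ the construction needs the design density. For unknown $\theta_o$ we transfer limit laws only for $o(N)$ variables. Finally, (A3) excludes errors with bounded support, and (A4) excludes transformations whose range is a half-line, such as the original Box–Cox family.

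## 6 Proofs

We begin with some consequences of (A3). The mass of $f$ outside $[-M/2,M/2]$ is smaller than every power of $1/n$. For $|t|\le M+1$, $|u|\le n^{-c}$ and $j\le J$,
$$\frac{f(t+u)}{f(t)}=1+\widetilde O(|u|),\qquad \frac{f^{(j)}(t)}{f(t)}=\widetilde O(1),\qquad \frac{f^{(J)}(t+u)-f^{(J)}(t)}{f(t)}=\widetilde O(|u|^{\beta-J}). \tag{6.1}$$
If $|D|\le\delta$, the same bounds hold on $[-M,M]$ for $g$ and $f_\mu$, and both functions equal $f\{1+o(1)\}$ there. Taylor's formula gives
$$g^{(j)}=\sum_{i\le J-j}\frac{\mathbb E(\mu-D)^i}{i!}f_\mu^{(i+j)}+\widetilde O(\delta^{\beta-j})f .$$
Together with (2.1), this yields, on $[-M,M]$,
$$g=f_\mu\{1+\widetilde O(\delta^{\min(\beta,2)})\},\qquad g+\sum_{j=2}^Jb_jg^{(j)}=f_\mu\{1+\widetilde O(\delta^\beta)\}. \tag{6.2}$$
The lemmas used below are stated and proved at the end of the section.

### Proof of Theorem 3.1

We first check the ranges in (ii). The inequalities $1/(2\beta)<a<5/(8\beta+4)$ force $\beta>2$. Also, $\alpha>d/4$ means $a>1/6$, which forces $\beta<13/4$. With $s_1=(1-4a)/(2\beta-4)$, the same inequalities give
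$$\frac1{2\beta+1}<s_1<a,\qquad \lambda=1-2a+2s_1<1. \tag{6.3}$$

**Part 1: the limits equal to zero.** Put
$$e_n=k^{-4\alpha/(4\alpha+d)}+\delta k^{-1/2}.$$
Truncation at $M$ changes the conditional moments of $Z$ by less than any power of $1/n$. Lemma 6.2 therefore applies to the records of either half. Let $g_l$ and $\mu_l$ correspond to $\widehat m_l$.

Fix the records of half 2, and hence $\widehat m_1$. Lemma 6.3 then applies to half 1. The same is true with the halves interchanged. Given all records, the two halves are independent. Hence the conditional law of the two shuffled residual samples is within $o_{\mathbb P}(1)$ of $g_1^{\otimes n/2}\otimes g_2^{\otimes n/2}$ in total variation.

The $\widehat b_j$ and the shift in Step 4 are functions of the records. The shift estimates $\mu_1-\mu_2$ with error $O_{\mathbb P}(\delta k^{-1/2})$. This error is negligible, because $H(f,f_u)\le C|u|$ by (A3), and $n\delta^2/k\to0$ for small $\kappa$.

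If $\beta\le2$, use the first relation in (6.2) and put $r=0$. If $\beta>2$, use Lemma 6.4. In both cases, the first $N\le n-6r$ merged variables have a conditional law within $o_{\mathbb P}(1)$ of $f_{\mu_1}^{\otimes N}$, provided that
$$N\delta^{2\beta}=O(n^{-c})\quad(\beta\le2),\qquad N(\delta^4T^{4-2\beta}+e_n^2)=O(n^{-c})\quad(\beta>2). \tag{6.4}$$
Centring removes $\mu_1$. It remains to choose $T$. In each case $\kappa$ is taken sufficiently small.

In case (iii), take $T=\lfloor n^{-\kappa}/\delta\rfloor$. Then $r=o(n)$. The quantities in (6.4) are $O(n^{\tau-\gamma+C\kappa}+n^{-2a+3\kappa})$, which suffices when $\tau<\gamma$.

In cases (i) and (ii), $\gamma>1$ implies that $ne_n^2$ and $n\delta^{2\beta}$ are $O(n^{-c})$. This settles (i) for $\beta\le2$.

In case (ii), choose $s\in(s_1,a)$ with $1-2a+2s<\tau$, and take $T=\lceil n^s\rceil$. Then $6r\le n^\tau$, and $n\delta^4T^{4-2\beta}\le n^{4\kappa-(2\beta-4)(s-s_1)}$. So (6.4) holds.

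In case (i) with $\beta>2$, take $T=\lceil n^{1/(2\beta+1)}\rceil$. The condition $a>5/(8\beta+4)$ gives $n^{2\kappa}\delta^4T^5=O(n^{-c})$. This quantity dominates both $n\delta^4T^{4-2\beta}$ and $r^2T/n^2$, up to constants. Thus (6.4) holds with $N=n-6r$, and Lemma 6.5 restores the missing variables.

**Part 2: the limit equal to one in (ii).** We encode many independent signs in $f$. We then show that the data contain less information about them than $\varepsilon^\circ$ does, by a margin larger than the random fluctuations of that information. The last step follows the converse of Verdú and Han (1994).

Two facts will be used. First, if $\mathbb Ee^{-G}\le1$, then $\mathbb E|G|\le\mathbb EG+2$, so that
$$G=O_{\mathbb P}(1+\mathbb EG). \tag{6.5}$$
Second, if $\nu$ is Gaussian with covariance at most $w\,\mathrm{Id}$, the logarithmic Sobolev inequality of Gross (1975) states that
$$\mathrm{KL}(\nu'\|\nu)\le\frac w2\int\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|^2d\nu' . \tag{6.6}$$

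*The prior.* Let $N=n-\lceil n^\tau\rceil$ with $\tau<\lambda$. By (6.3), we can choose $s\in(1/(2\beta+1),s_1)$ with $\tau<1-2a+2s$. Put
$$h^{-1}=\lceil n^{1/(2\alpha+d)}\rceil,\quad \sigma=\frac{h^\alpha}{\log n},\quad T=\lceil n^s\rceil,\quad A=\frac{T^{-\beta}}{\log n},\quad \Gamma=n\sigma^2T^2A^2 .$$
These choices give
$$\sigma^2nh^d+\sigma T+AT+\frac{nA^2}T\to0,\qquad 1+\sqrt{nA^2}+(n-N)A^2=o(\Gamma). \tag{6.7}$$

Let $X$ be uniform. Take a smooth nonzero function $B$ with compact support in $(0,1)^d$, such that $|B|\le1$ and $\int B=0$. Let $B_Q$ be its copy on each cube $Q$ of the grid of side $h$. Set
$$m=m_o+\sigma\sum_Q\xi_QB_Q,$$
where the $\xi_Q$ are independent standard normal. Then $\|m-m_o\|_\alpha\le C\max|\xi_Q|/\log n\to0$ in probability.

Take a smooth nonzero function $\chi$ with compact support in $(0,1)$ and $\int\chi=\int t\chi(t)\,dt=0$. For $\omega$ uniform on $\{-1,1\}^T$ and independent of $\xi$, set
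$$f=\varphi\cdot(1+u_\omega),\qquad u_\omega(t)=\frac A{\varphi(t)}\sum_{j=1}^T\omega_j\,\chi(Tt-j+1).$$
For large $n$ these are densities in the given normal neighbourhood. Write $\mathbb E_\omega$ for expectation given $\omega$, and $\mathbb E_0$ for expectation when the errors have density $\varphi$. The function $v=u_\omega'/(1+u_\omega)$ satisfies
$$\mathbb E_\omega v=0,\quad \mathbb E_\omega v^2\asymp A^2T^2,\quad \|v\|_\infty+|\mathbb E_\omega v'|\le CAT,\quad \|v'\|_\infty\le CAT^2. \tag{6.8}$$
Here we used $\mathbb E_\omega v=\int t\varphi u_\omega=0$ and $\mathbb E_\omega v'=-\int vf'$.

For any observation $S$, define $\imath(S)=\log\{2^T\mathbb P(\omega\mid S)\}$, evaluated at the true $\omega$. Let $\boldsymbol\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)$ and $\ell_\omega=\prod_i\{1+u_\omega(\varepsilon_i)\}$. Let $\bar\ell$ be the average of $\ell_\omega$ over $\omega$. Then $\imath(\boldsymbol\varepsilon)=\log(\ell_\omega/\bar\ell)$. Denote the data by $\mathcal D$.

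*Claim 1: $\imath(\boldsymbol\varepsilon)=\mathbb E\imath(\boldsymbol\varepsilon)+o_{\mathbb P}(\Gamma)$.*

Changing one error changes $\log\ell_\omega$ and $\log\bar\ell$ by at most $CA$. By the Efron–Stein inequality, the variance of $\imath(\boldsymbol\varepsilon)$ given $\omega$ is at most $CnA^2$.

Changing one sign changes $\mathbb E_\omega\log\ell_\omega$ by at most $CnA^2/T$. It changes $f$ by at most $CA/T$ in total variation. By coupling the errors, it therefore also changes $\mathbb E_\omega\log\bar\ell$ by at most $CnA^2/T$. So $\mathbb E_\omega\imath(\boldsymbol\varepsilon)$ has variance at most $C(nA^2)^2/T=o(nA^2)$. The claim follows from (6.7).

*Claim 2: $\imath(\boldsymbol\varepsilon)-\imath(\varepsilon^\circ)=o_{\mathbb P}(\Gamma)$.*

This difference is a log likelihood ratio, so (6.5) applies. Its mean is $\mathsf I(\omega;\boldsymbol\varepsilon\mid\varepsilon^\circ)$. This is at most the mean divergence of the conditional law of $(\bar\varepsilon,\varepsilon_{N+1},\ldots,\varepsilon_n)$, given $(\omega,\varepsilon^\circ)$, from $\mathcal N(0,1/N)\otimes\varphi^{\otimes(n-N)}$. By (6.6) and (6.8), that divergence is at most
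$$\frac1{2N}\mathbb E\Big\{\sum_{i\le N}v(\varepsilon_i)\Big\}^2+C(n-N)A^2\le CA^2T^2+C(n-N)A^2=o(\Gamma).$$

*Claim 3: for some $c_*>0$, $\imath(\boldsymbol\varepsilon)-\imath(\mathcal D)\ge c_*\Gamma$ with probability tending to one.*

Given $\mathcal D$, the errors are affine functions of $\xi$. Let $\nu$ be the conditional law of $\xi$ given $\mathcal D$ under $\mathbb E_0$. It is a product of normal laws with variances at most one. Bayes' formula gives
$$\imath(\boldsymbol\varepsilon)-\imath(\mathcal D)=G_1-G_2,\qquad G_1=\log\frac{\ell_\omega}{\nu(\ell_\omega)},\quad G_2=\log\frac{\bar\ell}{\nu(\bar\ell)} .$$

We first bound $G_2$. It is the log density of the actual conditional law of $\xi$ with respect to $\nu$. With $\partial_i=\partial/\partial\varepsilon_i$, (6.6) gives
$$\mathbb EG_2\le\frac{\sigma^2}2\sum_Q\mathbb E\Big\{\sum_iB_Q(X_i)\,\partial_i\log\bar\ell\Big\}^2\le n\sigma^2\,\mathbb E(\partial_1\log\bar\ell)^2 .$$
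The cross terms vanish because the design is independent of $\boldsymbol\varepsilon$ and $\int B=0$. Let $\widehat\omega=\mathbb E[\omega\mid\varepsilon_2,\ldots,\varepsilon_n]$. Then
$$\partial_1\log\bar\ell=\frac{u'_{\widehat\omega}(\varepsilon_1)}{1+u_{\widehat\omega}(\varepsilon_1)},\qquad \mathbb E(\partial_1\log\bar\ell)^2\le CA^2T\,\mathbb E\|\widehat\omega\|^2 .$$
By Pinsker's inequality and the independence of the signs,
$$\mathbb E\|\widehat\omega\|^2\le2\sum_j\mathsf I(\omega_j;\varepsilon_2,\ldots,\varepsilon_n)\le2\,\mathsf I(\omega;\boldsymbol\varepsilon)\le CnA^2 .$$
Thus $\mathbb EG_2\le C\Gamma nA^2/T=o(\Gamma)$, and $G_2=o_{\mathbb P}(\Gamma)$ by (6.5).

We turn to $G_1$. Let $z_Q=(B_Q(X_i))_{X_i\in Q}$. With probability tending to one, $\|z_Q\|^2\asymp nh^d$ for all $Q$. Condition on such a design and on $\omega$. Then $G_1$ is a sum of independent terms
$$G_Q=\log\frac{F^2}{\nu(F^2)},\qquad F=\prod_{X_i\in Q}\{1+u_\omega(\varepsilon_i)\}^{1/2}.$$
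Since $\mathbb E_0F^2=1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\omega e^{-G_Q/2}=\mathbb E_0\big[\nu(F)\,\nu(F^2)^{1/2}\big]\le\{\mathbb E_0\,\nu(F)^2\}^{1/2}. \tag{6.9}$$

Put $e=z_Q/\|z_Q\|$, and let $\partial$ denote differentiation in the direction $e$. In the cube $Q$, the data reveal the component of the error vector orthogonal to $e$. They reveal the component along $e$ with added normal noise of variance $\sigma^2\|z_Q\|^2$. Expand $F$ in Hermite polynomials of the latter component, and let $\pi_q$ be the squared norm of the term of degree $q$. Set $y=\sigma^2\|z_Q\|^2/(1+\sigma^2\|z_Q\|^2)$. Mehler's formula gives
$$\mathbb E_0\,\nu(F)^2=\sum_q(1-y)^q\pi_q\le1-y\,\mathbb E_0(\partial F)^2+\frac{y^2}2\,\mathbb E_0(\partial^2F)^2 ,$$
because $\sum q\pi_q=\mathbb E_0(\partial F)^2$ and $\sum q(q-1)\pi_q=\mathbb E_0(\partial^2F)^2$. Now
$$\partial F=\frac F2\sum e_iv(\varepsilon_i),\qquad \partial^2F=\frac F4\Big\{\sum e_iv(\varepsilon_i)\Big\}^2+\frac F2\sum e_i^2v'(\varepsilon_i).$$
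Using (6.8), $AT\to0$ and $\sum e_i^4\le\|z_Q\|^{-2}$, we obtain
$$\mathbb E_0(\partial F)^2\ge cA^2T^2,\qquad \mathbb E_0(\partial^2F)^2\le CA^2T^2\big(1+T^2/\|z_Q\|^2\big).$$
By (6.7), $y(1+T^2/\|z_Q\|^2)\le\sigma^2\|z_Q\|^2+\sigma^2T^2\to0$. Hence (6.9) is at most $\exp(-c\sigma^2\|z_Q\|^2A^2T^2)$. Multiplying over the cubes gives $\mathbb E_\omega e^{-G_1/2}\le e^{-c\Gamma}$. Markov's inequality now proves Claim 3.

*Conclusion.* Let $\pi(\omega\mid z)$ be the posterior probability of $\omega$ given $\varepsilon^\circ=z$. Take it uniform if $z$ is not centred. For any randomized function $O$ of the data,
$$\mathbb E\,\frac{\pi(\omega\mid O)}{\mathbb P(\omega\mid\mathcal D)}=\mathbb E\sum_{\omega'}\pi(\omega'\mid O)=1 .$$
Therefore $\log\{2^T\pi(\omega\mid O)\}\le\imath(\mathcal D)+O_{\mathbb P}(1)$. Define
$$E_\omega=\big\{z:\log\{2^T\pi(\omega\mid z)\}\ge\mathbb E\imath(\boldsymbol\varepsilon)-c_*\Gamma/2\big\}.$$
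Claims 1 and 2 give $\mathbb P(\varepsilon^\circ\in E_\omega)\to1$. Claims 1 and 3 give $\mathbb P(O\in E_\omega)\to0$, uniformly in $O$. The total variation distance thus has prior mean tending to one. Since the normal neighbourhood has prior probability tending to one, $\Delta(n,N)\to1$.

**Part 3: the limit equal to one in (iii).** For each fixed $q$ we construct $q$ hypotheses, each consisting of one density $f$ and a prior on $m$. The resulting laws of the data will be within $o(1)$ of each other, while $\varepsilon^\circ$ identifies the hypothesis with probability tending to one. This implies $\liminf\Delta(n,N)\ge1-1/q$, and $q$ is arbitrary.

Let $B\ge0$ now be smooth, with compact support in $(-1,1)^d$. For $j\in\{0,\ldots,1/h\}^d$, put $B_j(x)=B(x/h-j)$, and let $\mathbf B$ be the matrix $(B_j(X_i))_{i,j}$. As before, $\sigma=h^\alpha/\log n$ and the $\xi_j$ are independent standard normal. All the priors below concentrate on the normal neighbourhood.

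*The case $\tau>8\alpha/(4\alpha+d)$.* We trade error variance against a rough mean, as in the variance literature cited in Section 1. Take $h^{-1}=\lceil n^{2/(4\alpha+d)}\rceil$, and choose $B$ so that $\sum_jB_j^2=1$. Under hypothesis $l\in\{1,\ldots,q\}$, let
$$\varepsilon\sim\mathcal N(0,1+l\sigma^2/q),\qquad m=m_o+\sigma\sqrt{1-l/q}\,\sum_j\xi_jB_j .$$
Given the design, $(Z_i)$ is Gaussian with mean $(m_o(X_i))$. Its covariance matrix is at least $\mathrm{Id}$ and has diagonal entries $1+\sigma^2$. Its divergence from hypothesis $q$ is therefore at most $C\sigma^4\sum_{i\ne i'}(\mathbf B\mathbf B^t)_{ii'}^2$. The mean of this bound is $O(\sigma^4n^2h^d)=o(1)$. On the other hand, $N\sigma^4\to\infty$, so the sample variance of $\varepsilon^\circ$ identifies $l$.

*The case $\tau>2a\beta$.* Here the unknown mean hides the phase of an oscillation in $f$. Take $h^{-1}=\lceil n^{1/(2\alpha+d)}\rceil$, choose $B$ so that $\sum_jB_j=1$, and let $m=m_o+\sigma\sum_j\xi_jB_j$. Put $T=n^s$ with $a<s<\tau/(2\beta)$, and $A=T^{-\beta}/\log n$. For $q$ distinct phases $\psi\in[0,2\pi)$, consider
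$$\varphi(t)\{1+A\cos(Tt+\psi)\}.$$
The mass and mean of this function differ from $1$ and $0$ by $O(Te^{-T^2/2})$. Normalizing and recentring gives a density in the normal neighbourhood, and changes the $n$-fold product by $o(1)$ in $L^1$. We may ignore these corrections.

We have $NA^2\to\infty$. Since $AT\to0$, we also have $T\bar\varepsilon\to0$ in probability. Therefore
$$\frac2{NA}\sum_{i\le N}e^{\mathrm iT(\varepsilon_i-\bar\varepsilon)}\to e^{-\mathrm i\psi}$$
in probability, so $\varepsilon^\circ$ identifies $\psi$.

To compare the laws of the data, condition on a design with at most $Cnh^d$ points in each grid cube $Q$. This event has probability tending to one, and on it $\|\mathbf B^t\mathbf B\|\le w:=C'nh^d$. Enlarge the data by observing $\sigma(w\,\mathrm{Id}-\mathbf B^t\mathbf B)^{1/2}\xi$ plus an independent standard normal vector. Under normal errors, the conditional law $\nu$ of $\xi$ given the enlarged data is Gaussian with covariance $(1+\sigma^2w)^{-1}\mathrm{Id}$, where $\sigma^2w\to0$. Under phase $\psi$, the enlarged data have likelihood ratio $\nu(\prod_Q\ell_Q)$ with respect to normal errors, where
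$$\ell_Q=\prod_{X_i\in Q}\{1+A\cos(T\varepsilon_i+\psi)\}.$$

Put $\zeta=n^{-a(\beta-1)/2}$, so that $nh^dA^2\le\zeta^4$. Under both normal and perturbed errors, the terms of $\log\ell_Q$ are bounded by $2A$ and have mean $O(A^2)$. By Hoeffding's inequality, $|\ell_Q-1|>\zeta/2$ has probability at most $2e^{-c/\zeta^2}$ under both laws. Truncating every $\ell_Q$ to $[1-\zeta/2,1+\zeta/2]$ therefore changes their product by $o(1)$ in $L^1$.

Write the truncated factor as $1-\zeta+\zeta F_Q$, with $1/2\le F_Q\le3/2$. As in a high-temperature expansion in statistical mechanics, the truncated likelihood ratio is a sum over sets $\mathcal S$ of cubes:
$$\mathcal Z_\psi=\sum_{\mathcal S}p_\psi(\mathcal S),\qquad p_\psi(\mathcal S)=\zeta^{|\mathcal S|}(1-\zeta)^{h^{-d}-|\mathcal S|}\,\nu\Big(\prod_{Q\in\mathcal S}F_Q\Big).$$
Adding a cube to $\mathcal S$ multiplies $p_\psi(\mathcal S)$ by at most $2\zeta$. So the sets that contain $j$ prescribed cubes contribute at most $(2\zeta)^j\mathcal Z_\psi$. Call two cubes adjacent if they share a vertex, and fix $j_0$ with $n\zeta^{j_0}\to0$. There are $O(n)$ connected sets of size $j_0$. Hence the sets $\mathcal S$ with a component of size at least $j_0$ contribute $o(\mathcal Z_\psi)$.

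For every other $\mathcal S$, the $\nu$-expectation factorizes over the components. A component involves at most $2^dj_0$ coefficients $\xi_j$. Under $\nu$, their average $\bar\xi$ is normal with variance at least $c$, and is independent of their differences. Since $\sum_jB_j=1$, the integrand depends on $(\psi,\bar\xi)$ only through $\psi-T\sigma\bar\xi$ modulo $2\pi$. By its Fourier series, this variable has density $(2\pi)^{-1}\{1+O(e^{-cT^2\sigma^2})\}$ for every $\psi$.

The integrands are positive, there are at most $h^{-d}$ components, and $T\sigma\ge n^c$. Thus $p_\psi(\mathcal S)/p_0(\mathcal S)\to1$ uniformly over these sets and over the data. It follows that $\mathcal Z_\psi/\mathcal Z_0\to1$ uniformly, so the laws of the data are within $o(1)$ of each other. $\square$

### Proof of Theorem 3.2

Let $\xi_0$ be uniform on $[-1,1]$ and independent of everything else. We first show that the law of $\varepsilon^\circ+\xi_0/\sqrt N$ is contiguous to $f^{\otimes N}$. For every $x>0$,
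$$\mathbb P(\varepsilon^\circ+\xi_0/\sqrt N\in E)\le\mathbb P(\sqrt N|\bar\varepsilon|>x)+\frac12\int_{-x-1}^{x+1}f_{u/\sqrt N}^{\otimes N}(E)\,du .$$
The first term is at most $C/x^2$. For fixed $x$, the second tends to zero with $f^{\otimes N}(E)$, by Lemma 6.7. In what follows, we add $\xi_0/\sqrt N$ to every centred output and put its coordinates in random order.

*Proof of (a) for $\alpha>d/4$.* We use Le Cam's discretization device. Let $O_\theta$ be the output computed from the pairs $(X_i,\Lambda_\theta(Y_i))$. Round the estimator of Lemma 6.6 to a grid in $\Theta$ of mesh of order $n^{-1/2}$, call the result $\widehat\theta$, and return $O_{\widehat\theta}$. Then
$$\mathbb P(O_{\widehat\theta}\in E_n)\le\mathbb P(\sqrt n\|\widehat\theta-\theta_o\|>x)+\sum_\theta\mathbb P(O_\theta\in E_n).$$
The sum runs over the boundedly many grid points within $x/\sqrt n$ of $\theta_o$.

Suppose that $f^{\otimes N}(E_n)\to0$. Under the model with parameters $(\theta,m,f,f_X)$, the event $O_\theta\in E_n$ has probability tending to zero, by Theorem 3.1 and the first paragraph. By Lemma 6.7, the same is true under $\theta_o$. Letting $n\to\infty$ and then $x\to\infty$ proves (a).

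*Proof of (a) for $\alpha\le d/4$.* Now $N=\lceil n^\tau\rceil$ with $\tau<\gamma\le1$. We use three disjoint parts of the sample. The first, of size $\lfloor n/3\rfloor$, gives the estimator $\widehat\theta$ of Lemma 6.6. With probability tending to one, $\|\widehat\theta-\theta_o\|\le k^{-4\alpha/(4\alpha+d)}$. Condition on such a value.

By Lemma 6.7, the conditional laws of $\Lambda_{\widehat\theta}(Y)$ and $m(X)+\varepsilon$ given $X$ are within $C\|\widehat\theta-\theta_o\|$ in Hellinger distance. So $k$ records formed from $\Lambda_{\widehat\theta}(Y_i)$ in the second part satisfy the hypothesis of Lemma 6.2. The third part has $n'=2N$ observations. For small $\kappa$, $N\|\widehat\theta-\theta_o\|^2\to0$, so its residuals are within $o(1)$ of $g^{\otimes n'}$.

If $\beta>2$, apply Step 3 with $T=\lfloor n^{-\kappa}/\delta\rfloor$, for which $r=o(N)$. Condition (6.4) holds as before. The centred output is thus within $o(1)$ of the law of $\varepsilon^\circ$, and (a) follows.

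*Proof of (b).* The law $\mathbb Q$ of the output is exchangeable. By (a), the symmetric event $\{d\mathbb Q/df^{\otimes N}\le x\}$ has $\mathbb Q$-probability arbitrarily close to one, for large $x$ and $n$. Let $\mathbb Q'$ be $\mathbb Q$ conditioned on this event. Then $\mathrm{KL}(\mathbb Q'\|f^{\otimes N})\le\log(2x)$. Divergence from a product measure is superadditive over disjoint blocks of coordinates. Hence the first $N'$ coordinates of $\mathbb Q'$ have divergence at most $\log(2x)/\lfloor N/N'\rfloor\to0$ from $f^{\otimes N'}$. Pinsker's inequality gives (b).

*The converse.* If an output satisfied (a), its centred version would be contiguous to $\varepsilon^\circ$ along every sequence of parameters. By Theorem 3.1, their total variation distance tends to one along some sequence in the normal neighbourhood. This is a contradiction. $\square$

### Auxiliary lemmas

Let $\mathcal V_h$ be the space of piecewise polynomials of degree at most $J\lceil\alpha\rceil$ on the dyadic cubes of side $h$. The first lemma is a version of the second-order estimators of Robins et al. (2008).

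**Lemma 6.1.** *Assume (A1). Let $h\asymp k^{-2/(4\alpha+d)}$ and $h^\alpha\le\delta_0\le1$. Consider $k$ i.i.d. copies of $(X,U,\widetilde U)$ with $\mathbb E[U^2+\widetilde U^2\mid X]\le C_*^2$. Suppose that the regression functions $\rho,\widetilde\rho$ of $U,\widetilde U$ have oscillation at most $C_*\delta_0$, and lie within $C_*h^\alpha$ of $\mathcal V_h$ in sup norm. Then there are a bilinear form $\widehat c$ in $(U_i)$ and $(\widetilde U_i)$, and an event $\Omega$ with $\mathbb P(\Omega)\to1$, such that*
$$\mathbb E\big[\{\widehat c-\mathrm{Cov}(\rho(X),\widetilde\rho(X))\}^2\mathbf 1_\Omega\big]\le CC_*^4\big(k^{-8\alpha/(4\alpha+d)}+\delta_0^2/k\big).$$
*The event and the coefficients of the form depend only on the design.*

**Proof.** Take $C_*=1$. Let $\Phi$ be the vector of a Lebesgue-orthonormal basis of $\mathcal V_h$, built cube by cube. Then $\|\Phi\|^2\le Ch^{-d}$. The matrix $G=\mathbb E\Phi\Phi^t$ is block diagonal, with eigenvalues bounded above and below. Let $\Pi\rho=\Phi^tw$ be the $L^2(f_X)$ projection of $\rho$ on $\mathcal V_h$. This projection is bounded in sup norm, so $\|\rho-\Pi\rho\|_\infty\le Ch^\alpha$.

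Split the sample into a fixed number of groups of comparable size, with empirical means $\mathbb P_l$. We first construct a linear estimator $\widehat w$ with
$$\mathbb E(\widehat w-w)(\widehat w-w)^t\preceq C\,\mathrm{Id}/k. \tag{6.10}$$
If $f_X$ is known, take $\widehat w=G^{-1}\mathbb P_1(\Phi U)$.

Otherwise $\alpha>d/4$, so $kh^d\ge k^c$. Put $\widehat G=\mathbb P_0\Phi\Phi^t$. By Bernstein's inequality, the event $\Omega=\{\|\widehat G-G\|\le k^{-c'}\}$ has probability tending to one for some $c'>0$. Condition on group 0 and work on $\Omega$. Starting from $w_0=0$, set
$$w_l=w_{l-1}+\widehat G^{-1}\mathbb P_l\{\Phi(U-\Phi^tw_{l-1})\}.$$
Then $w_l-w=(\mathrm{Id}-\widehat G^{-1}G)(w_{l-1}-w)+\zeta_l$, where $\zeta_l$ is centred given the earlier groups. The matrices are block diagonal, so $\|\Phi^t\mathbb Ew_l\|_\infty\le C$.

If $\mathrm{Cov}(w_{l-1})\preceq C\,\mathrm{Id}/k$, it follows that $\sup_x\mathbb E\{\Phi(x)^tw_{l-1}\}^2\le C$, and hence $\mathrm{Cov}(\zeta_l)\preceq C\,\mathrm{Id}/k$. By induction, $\mathrm{Cov}(w_l)\preceq C_l\,\mathrm{Id}/k$. The bias of $w_l$ has norm $O(k^{-c'l})$, so a fixed number of steps gives (6.10).

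Construct an estimator of the coefficients $\widetilde w$ of $\Pi\widetilde\rho$ in the same way, from other groups. Write $e$ and $\widetilde e$ for the two independent estimation errors, and let $\Sigma=\mathrm{Cov}(\Phi(X))$. Since $\mathcal V_h$ contains the constants,
$$\mathrm{Cov}(\rho,\widetilde\rho)-w^t\Sigma\widetilde w=\mathbb E(\rho-\Pi\rho)(\widetilde\rho-\Pi\widetilde\rho)=O(h^{2\alpha}).$$
Also $\|\Sigma w\|^2\le C\,\mathrm{Var}(\Pi\rho)\le C\delta_0^2$, and likewise for $\widetilde w$. By (6.10),
$$\mathbb E(e^t\Sigma\widetilde w+w^t\Sigma\widetilde e+e^t\Sigma\widetilde e)^2\le C(\delta_0^2/k+h^{-d}/k^2).$$
For known $f_X$, the covariance of the two fitted functions under $f_X$ is therefore a suitable $\widehat c$.

For unknown $f_X$, take of order $k$ independent pairs $(X,X')$ from a further group. Average half the product of the increments of the two fitted functions between $X$ and $X'$. Given $(X,X')$, the two increments are independent, with second moments at most $C\{\delta_0^2+1/(kh^d)\}\le C$. The additional variance is thus at most $Ck^{-1}\{\delta_0^2+1/(kh^d)\}$, as required. $\square$

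**Lemma 6.2.** *Assume (A1)–(A3). Consider $k$ i.i.d. records such that*
$$\sup_x\big|\mathbb E[U_j\mid X=x]-\mathbb E(m(x)+\varepsilon)^j\big|=\widetilde O(k^{-4\alpha/(4\alpha+d)}),\qquad j\le J.$$
*From two thirds of them one can compute $\widehat m$ and $\widehat b_j\in[-C_1\delta^j,C_1\delta^j]$ such that $\mathbb P(\|\widehat m-m\|_\infty\le\delta)\to1$ and $\widehat b_j-b_j=\widetilde O_{\mathbb P}(e_n)$.*

**Proof.** On the first third, regress $U_1$ by least squares on $\mathcal V_{h_0}$, with $h_0\asymp k^{-1/(2\alpha+d)}$. Apply Bernstein's inequality in each cube, to the Gram matrix and to the noise terms, and take a union bound. With probability tending to one,
$$\|\widehat m-m\|_\infty=\widetilde O\big(h_0^\alpha+(kh_0^d)^{-1/2}\big)=\widetilde O(k^{-a})=o(\delta).$$

Condition on such an $\widehat m$. Put $\rho_j(x)=\mathbb E[R^j\mid X=x]$ and $c_j=\mathrm{Cov}(\rho_1(X),\rho_j(X))=\mathrm{Cov}(D,R^j)$. Then $|c_j|\le C\delta^2$. The independence of $D$ and $\varepsilon$ gives an identity of the type used by Kotlarski (1967):
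$$\sum_{j\ge1}c_j\frac{z^j}{j!}=\mathbb Ee^{zR}\ \frac{\Psi'(z)}{\Psi(z)} .$$
Consequently each $b_j$, $2\le j\le J$, is a universal polynomial in $(c_i,\mathbb ER^i)_{i\le J}$. This polynomial vanishes when all the $c_i$ vanish.

On the second third, use the variables $\sum_{i\le j}\binom jiU_i\{-\widehat m(X)\}^{j-i}$, where $U_0=1$. They are $\widetilde O(1)$. With $h\le h_0$ as in Lemma 6.1, their regression functions are within $\widetilde O(h^{2\alpha})$ of $\rho_j$. Each $\rho_j$ is a polynomial of degree $j$ in $m-\widehat m$, with bounded coefficients. So it has oscillation $O(\delta)$ and lies within $O(h^\alpha)$ of $\mathcal V_h$.

Lemma 6.1 now estimates $c_j$ with error $\widetilde O_{\mathbb P}(e_n)$. Sample means estimate $\mathbb ER^j$ with error $\widetilde O_{\mathbb P}(k^{-1/2}+e_n)$. In the polynomials, the latter errors are multiplied by $O(\delta^2)$. Substituting the estimates and truncating to $[-C_1\delta^j,C_1\delta^j]$ gives $\widehat b_j$. $\square$

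The next lemma shows that the records say almost nothing about the shuffled residuals. Related bounds for permutation mixtures are given by Han and Niles-Weed (2024).

**Lemma 6.3.** *Assume (A3), and fix a function $\widehat m$ with $\|\widehat m-m\|_\infty\le1$. Let $R^*$ consist of the residuals of $n'\ge2k$ observations in random order. Let $W_1,\ldots,W_k$ be the records of the first $k$ of these observations. Then*
$$\mathbb E\,\mathrm{TV}\big(\text{law of }R^*\text{ given }W_1,\ldots,W_k,\ g^{\otimes n'}\big)\le C\sqrt{k/n'} .$$

**Proof.** Let $g_w$ be the conditional density of a residual given that its record equals $w$. The response probabilities in Step 1 lie in $[1/4,3/4]$, so $g_w(t)\le3^J\sup_{|u|\le1}f(t+u)$. Since $\mathbb Eg_W=g$,
$$\mathbb E\int g_W^2/g\le\int\sup_wg_w\le C .$$
Let $R^*_{\ge j}$ be $(R_j,\ldots,R_{n'})$ in random order. Given $W_j$, its density with respect to the product of copies of $g$ is the average of $g_{W_j}/g$ over its coordinates. Bounding divergence by $\chi^2$ gives $\mathsf I(R^*_{\ge j};W_j)\le C/(n'-j+1)$.

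The variables $(R_i,W_i)_{i<j}$ are independent of $(R^*_{\ge j},W_j)$. Moreover, $R^*$ can be generated from them and $R^*_{\ge j}$. Hence
$$\mathsf I(R^*;W_j\mid W_1,\ldots,W_{j-1})\le\mathsf I(R^*_{\ge j};W_j).$$
Sum over $j\le k$ and apply Pinsker's inequality. $\square$

**Lemma 6.4.** *Assume (A3), $\beta>2$, $|D|\le\delta$ and $3r<n'\le n$. Apply Step 3 to $n'$ i.i.d. draws from $g$, with fixed numbers $|\widehat b_j|\le C_1\delta^j$. The law of the output is within $o(1)$ of $\widetilde f^{\otimes(n'-3r)}$ in total variation, where the density $\widetilde f$ depends on the first $r$ draws. With probability tending to one,*
$$H^2(\widetilde f,f_\mu)=\widetilde O\Big(\delta^4T^{4-2\beta}+\max_j|\widehat b_j-b_j|^2\Big)+o(1/n').$$

**Proof.** Write $p_I=\int_Ig$. By Chernoff's bounds, with probability tending to one, $rp_I\ge n^\kappa/2$ for all active bins and $rp_I\le2n^\kappa$ for all other bins. Condition on the first $r$ draws, and assume this event.

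Consider an ideal procedure with infinitely many candidates and an infinite i.i.d. reserve in each bin. Couple the real reserve in each bin with an initial segment of the ideal one. In an active bin, the real reserve has at least $rp_I/2$ points, except with probability $e^{-crp_I}$. The number of inspections there is binomial with mean at most $2n^{-\kappa}rp_I$. It exceeds $rp_I/(2J+2)$ with probability at most $e^{-crp_I}$. The total number of rejections has mean at most $2n'\eta=o(r)$. The real and ideal outputs therefore agree with probability tending to one.

In the ideal procedure, a candidate $t$ in an active bin is accepted with probability $(1-\eta)\{1+\mathbb E\Xi(t)\}$. For this probability to have the same baseline everywhere, **Step 3 is to be completed as follows: a candidate outside the active bins is also inspected with probability $2\eta$, using $\Xi(t)=0$ and no reserve points.** This leaves the preceding bounds unchanged. The accepted values are then i.i.d., with density $\widetilde f$ proportional to $g(1+\mathbb E\Xi)$.

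Let $t$ lie in an active bin $I$, let $S$ be a reserve point in $I$, and put $\bar g=Tp_I$. By polynomial reproduction and (6.1),
$$\mathbb E\,\partial_t^jK(t,S)=\{g^{(j)}(t)+\widetilde O(T^{j-\beta})g(t)\}/\bar g .$$
In particular $1-\mathbb EK(t,S)=\widetilde O(1/T)$. Since $J+1\ge\beta$, the last sum in (2.2) has mean $\{\bar g/g(t)\}\{1+\widetilde O(T^{-\beta})\}$. It is independent of the factor in front of it. Using (6.2) and $\delta^\beta\le\delta^2T^{2-\beta}$, we obtain on the active bins
$$g(1+\mathbb E\Xi)=f_\mu\Big\{1+\widetilde O\big(\delta^2T^{2-\beta}+\max_j|\widehat b_j-b_j|\big)\Big\}.$$

The other bins have total mass at most $4MT/(n'\eta)$, and on them $g/f_\mu=1+\widetilde O(\delta^2)$. Their contribution to the squared Hellinger distance is $\widetilde O(\delta^2/(n'T))=o(1/n')$. The contribution from outside $[-M,M]$ is also $o(1/n')$. Finally, normalizing $g(1+\mathbb E\Xi)$ at most doubles its Hellinger distance from $f_\mu$. $\square$

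**Lemma 6.5.** *Assume (A3). Let $|\mu|\le\delta$, $T=\lceil n^{1/(2\beta+1)}\rceil$ and $r_0^2T/n^2=O(n^{-c})$. A sample of size $n-r_0$ from $f_\mu$ can be randomized into a vector whose law is within $o(1)$ of $f_\mu^{\otimes n}$ in total variation.*

**Proof.** We follow the shuffling argument of Axelrod et al. (2022). Use the first $n_0=\lfloor n/3\rfloor$ points $S_i$ to form the estimator
$$t\mapsto \frac T{n_0}\sum_{S_i\in I}K(t,S_i),\qquad t\in I,$$
and set it to zero outside $[-M,M]$. By (6.1), its bias on $[-M,M]$ is $\widetilde O(T^{-\beta})f_\mu$, and its variance is at most $CTf_\mu/n$. Its normalized positive part $\widehat f$ therefore satisfies
$$\chi^2:=\int(\widehat f-f_\mu)^2/f_\mu=\widetilde O_{\mathbb P}(T/n).$$

Keep these $n_0$ points. Draw $r_0$ new points from $\widehat f$ and shuffle them into the remaining ones. Given the first $n_0$ points, the likelihood ratio of the shuffled block with respect to $f_\mu^{\otimes(n-n_0)}$ has second moment $\mathbb E(1+\chi^2)^{|\mathcal S\cap\mathcal S'|}$. Here $\mathcal S$ and $\mathcal S'$ are independent uniform subsets of size $r_0$ of the $n-n_0$ positions. Any $j$ given positions lie in $\mathcal S'$ with probability at most $(2r_0/n)^j$. So the second moment is at most $(1+2\chi^2r_0/n)^{r_0}=1+o_{\mathbb P}(1)$. $\square$

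**Lemma 6.6.** *Under (A1), (A4) and (A5), there is an estimator with*
$$\|\widehat\theta-\theta_o\|=O_{\mathbb P}\big(n^{-1/2}+n^{-4\alpha/(4\alpha+d)}\big).$$

**Proof.** With $m_\theta(x)=\mathbb E[\Lambda_\theta(Y)\mid X=x]$, we have
$$v_l(\theta)=\mathrm{Var}(\Lambda_\theta(Y)\mid X\in\mathcal X_l)-\mathrm{Var}(m_\theta(X)\mid X\in\mathcal X_l).$$
With probability tending to one, each $\mathcal X_l$ contains at least $\lfloor cn\rfloor$ observations. Use the first $\lfloor cn\rfloor$ of them. Estimate the first term by a sample variance. Estimate the second by Lemma 6.1 on the rescaled cube, with $U=\widetilde U=\Lambda_\theta(Y)$ and $\delta_0=1$. Call the difference $\widehat v_l(\theta)$.

By bilinearity, each derivative in $\theta$ of $\widehat v_l-v_l$, of order at most $p$, is a finite sum of errors of the same two kinds. The responses in these errors are derivatives of $\Lambda_\theta(Y)$. By (A5)(i), each error has root mean square of the stated order on $\Omega$, uniformly in $\theta$. The Sobolev inequality
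$$\sup_\Theta|u|\le C\sum_{|j|\le p}\int_\Theta|\partial^ju|$$
gives the same order in probability for $\sup_\theta|\widehat v_l-v_l|$.

Let $\widehat\theta$ minimize $\max_{l,l'}|\widehat v_l-\widehat v_{l'}|$. All the $v_l(\theta_o)$ are equal, so (A5)(ii) gives the result. $\square$

**Lemma 6.7.** *Assume (A2)–(A4). Let $p_u$ be either the location family $f_u$, or the conditional density of $Y$ given $X=x$ with transformation parameter $u$ and fixed $(m,f)$. Then $H(p_u,p_{u'})\le C\|u-u'\|$, uniformly in $x$. If $\|u-u'\|\le x_0/\sqrt n$, the corresponding laws of $n$ observations satisfy*
$$\mathbb P_{u'}(E)\le C(x_0)\{n^{-1}+\mathbb P_u(E)^{1/2}\}$$
*for every event $E$, which may involve independent randomization.*

**Proof.** The scores of the two families are $V'(\varepsilon)$ and $-V'(\varepsilon)\dot\Lambda_u(Y)+\dot\Lambda_u'(Y)/\Lambda'_u(Y)$. Both have uniformly bounded fourth moments. Integrating the derivative of $p_u^{1/4}$ along a segment gives
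$$\|p_{u'}^{1/4}-p_u^{1/4}\|_{L^4}\le C\|u-u'\|.$$
The Hellinger bound follows from Hölder's inequality.

For $\|u-u'\|\le x_0/\sqrt n$, the same display shows that the set $\{p_{u'}>2p_u\}$ has $p_{u'}$-probability $O(n^{-2})$. Also,
$$\int_{p_{u'}\le2p_u}p_{u'}^2/p_u\le1+CH^2(p_u,p_{u'})=1+O(1/n).$$
These bounds persist after integration over $x$. Remove from $E$ the event that some observation has $p_{u'}>2p_u$, and apply the Cauchy–Schwarz inequality to the remainder. $\square$
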